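# The exact condition on the exponents in the shrinking projection method for split equilibrium and fixed point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shrinking projection method for countably many split equilibrium problems and total asymptotically strict pseudocontractions, when the mappings are applied in any order and with any exponents. The method converges strongly to the nearest solution of every such problem if and only if, for each mapping, the set of exponents used is not rigid, in a sense taken from ergodic theory. No Lipschitz, summability, growth or boundedness hypothesis is needed. We also find the exact condition in finite dimensions, and the exact condition for prescribed error sequences when the exponents are repeated. These results correct and strengthen a theorem of Ghaffar, Ullah, Khan and Mumtaz.

## 1. Introduction and Preliminaries

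All Hilbert spaces are real, $\mathbb N=\{1,2,\dots\}$, and $x_n\to x$ denotes convergence in norm. Let $C$ be a nonempty closed convex subset of a Hilbert space, and let $F(S)$ be the fixed point set of a mapping $S:C\to C$. Let $k\in[0,1)$, let $\{\lambda_m\}$ and $\{\mu_m\}$ be nonnegative sequences tending to $0$, and let $\xi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\xi(0)=0$. With each inequality required for all $x,y\in C$ and $m\in\mathbb N$, the mapping $S$ is called:

(i) *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$;

(ii) *uniformly Lipschitzian* if $\|S^mx-S^my\|\le\Theta\|x-y\|$ for a constant $\Theta$;

(iii) *asymptotically nonexpansive* [16] if $\|S^mx-S^my\|^2\le(1+\lambda_m)\|x-y\|^2$;

(iv) a *$(k,\{\lambda_m\},\{\mu_m\},\xi)$-total asymptotically strict pseudocontraction* [25] if
$$\|S^mx-S^my\|^2\le\|x-y\|^2+k\|(I-S^m)x-(I-S^m)y\|^2+\lambda_m\xi(\|x-y\|)+\mu_m. \tag{1.1}$$

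We also put
$$\widehat F(S)=\{x\in C: S^mx\to x\}.$$

**Remark 1.1.** Clearly $F(S)\subset\widehat F(S)$. The two sets coincide if $S$ is continuous, or merely has a closed graph. We shall not assume continuity, and then $\widehat F(S)$ is the appropriate set to project onto. For example, on $[-1,1]\times[0,1]$ let $S(a,b)=(a,b/2)$, except that $S(0,0)=(0,1)$. Then (1.1) holds with $k=\lambda_m=0$ and $\mu_m=4^{1-m}$. Here $\widehat F(S)=[-1,1]\times\{0\}$, whereas $F(S)$ is this segment without its midpoint.

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. For $f:C\times C\to\mathbb R$ write
$$EP(f)=\{z\in C: f(z,y)\ge0\text{ for all }y\in C\},$$
and define $EP(g)$ likewise for $g:Q\times Q\to\mathbb R$. The *split equilibrium problem* asks for
$$z\in EP(f)\quad\text{such that}\quad Az\in EP(g). \tag{1.2}$$
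It belongs to the family of split problems studied by Censor, Gibali and Reich [8] and by Moudafi [22].

In 2008, Takahashi, Takeuchi and Kubota [24] introduced the shrinking projection method. Projection methods for asymptotically strict pseudocontractions were given by Kim and Xu [19]. They were extended to uniformly continuous mappings with an additive error by Sahu, Xu and Yao [23], and to finite families of these by Duan and Zhao [12]. Deng [11] and Anh and Hieu [3] treated families of uniformly Lipschitzian mappings in Banach spaces. Such results let the exponents of each mapping run through consecutive integers, and they identify the limit by comparing $S^m$ with $S^{m+1}$. In 2020, Harisa et al. [18] combined shrinking projections with Cesàro means for split equilibrium and fixed point problems.

Our starting point is Theorem 3.1 of Ghaffar, Ullah, Khan and Mumtaz [15], from 2018. It asserts that a shrinking projection method converges to the nearest common solution of $N$ problems (1.2) and $N$ fixed point problems for mappings of class (iv). It assumes that the mappings are uniformly Lipschitzian, that $\sum(\lambda_m+\mu_m)<\infty$, that $\xi$ grows at most linearly, and that the $g_i$ are upper semicontinuous. Its error term also requires a bounded solution set.

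Step $n$ of that method uses $S^n_{n\,(\mathrm{mod}\,N)}$, and with these exponents the assertion is false for every $N\ge2$. Take $C=Q=\mathbb R^2$, $A_i=I$, zero bifunctions and zero errors. Let $S_N$ be the rotation through $2\pi/N$, and let the other mappings be the identity. Every power that the method evaluates is the identity, so the iterates never move, although $0$ is the only solution.

We determine which exponents can be used. The answer is expressed through rigidity sequences [4, 6, 13]. Theorem 3.1 proves convergence for countable families without any of the hypotheses just listed, and Theorem 3.3 shows that its conditions on the exponents are necessary. For instance, the squares, the primes and the numbers $2^j+1$ can be used, but the Fibonacci numbers cannot. Corollary 3.5 identifies the limit for the exponents of [15]. Theorem 3.7 shows that, even with summable errors, it is not enough to test the exponents on plane rotations.

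The closest result of a similar kind that we know is that of Akiyama and Suzuki [2], who gave a necessary and sufficient condition on the parameters in Browder's implicit scheme for nonexpansive semigroups. We know of no earlier use of rigidity sequences for projection methods.

## 2. Preliminaries

This section contains the facts on projections, resolvents and rigid sets used below.

The metric projection $P_D$ onto a nonempty closed convex set $D$ satisfies
$$\|z-P_Dx\|^2\le\|z-x\|^2-\|P_Dx-x\|^2\qquad(z\in D). \tag{2.1}$$
We also use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.2}$$

**Condition 2.1** [7, 9]. The bifunction $f:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

1. $f(x,x)=0$;
2. $f(x,y)+f(y,x)\le0$;
3. $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
4. $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2** [9]. *Let $f$ satisfy Condition 2.1 and let $r>0$. For every $x\in H_1$ there is exactly one point $z=T_r^fx\in C$ such that*
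$$f(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C.$$
*The mapping $T_r^f$ is firmly nonexpansive, that is, $\|T_r^fx-T_r^fy\|^2\le\langle T_r^fx-T_r^fy,x-y\rangle$. Moreover, $F(T_r^f)=EP(f)$, and this set is closed and convex.*

The next lemma is standard.

**Lemma 2.3.** *Let $f$ satisfy Condition 2.1. If $\inf_n r_n>0$, $v_n\to q$ and $T_{r_n}^fv_n\to q$, then $q\in EP(f)$.*

**Proof.** Put $u_n=T_{r_n}^fv_n$. Then $q\in C$, and for $y\in C$ we have
$$f(y,u_n)\le r_n^{-1}\langle y-u_n,u_n-v_n\rangle\to0.$$
Thus $f(y,q)\le0$ for all $y\in C$. For $y_t=ty+(1-t)q$ with $0<t<1$, this gives
$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,q)\le tf(y_t,y).$$
Dividing by $t$ and letting $t\downarrow0$, we get $f(q,y)\ge0$. $\square$

Part (i) of the following lemma is a variant of estimates in [19, 23].

**Lemma 2.4.** *Let $S$ satisfy (1.1), and put*
$$L=\frac{1+k}{1-k},\qquad \eta_m(\rho)=\Big(\frac{\lambda_m\xi(\rho)+\mu_m}{1-k}\Big)^{1/2}.$$

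(i) *If $x,y\in C$ and $\|x-y\|\le\rho$, then $\|S^mx-S^my\|\le L\|x-y\|+\eta_m(\rho)$.*

(ii) *If $x\in C$ and $p\in\widehat F(S)$, then*
$$\|S^mx-p\|^2\le\|x-p\|^2+k\|x-S^mx\|^2+\lambda_m\xi(\|x-p\|)+\mu_m.$$

(iii) *The set $\widehat F(S)$ is closed and convex.*

**Proof.** (i) Let $a=\|x-y\|$ and $b=\|S^mx-S^my\|$. By (1.1),
$$b^2\le a^2+k(a+b)^2+(1-k)\eta_m(\rho)^2,$$
which rearranges to $(a+b)(b-La)\le\eta_m(\rho)^2$. If $b>La$, then $(b-La)^2\le\eta_m(\rho)^2$.

(ii) Put $y=S^jp$ in (1.1) and let $j\to\infty$. Both $y$ and $S^my$ tend to $p$.

(iii) By (i), $\limsup_m\|S^mx-x\|\le(L+1)\|x-p\|$ for all $p\in\widehat F(S)$. Hence the set is closed. Now let $x=tp+(1-t)p'$ with $p,p'\in\widehat F(S)$ and $0\le t\le1$. By (2.2) and (ii),
$$\begin{aligned}\|S^mx-x\|^2&=t\|S^mx-p\|^2+(1-t)\|S^mx-p'\|^2-t(1-t)\|p-p'\|^2\\&\le k\|S^mx-x\|^2+o(1).\end{aligned}$$
Therefore $S^mx\to x$. $\square$

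Let $\mathbb T$ be the unit circle and $\mathbb T^*=\mathbb T\setminus\{1\}$. Measures are finite, positive and Borel. For a measure $\nu$ on $\mathbb T^*$, put
$$\psi_\nu(h)=\int|\zeta^h-1|^2\,d\nu(\zeta)\qquad(h\in\mathbb Z).$$

**Definition 2.5.** Let $\varepsilon=\{\varepsilon_m\}$ be a nonnegative sequence. A set $M\subset\mathbb N$ is:

(a) *rigid* if there is a measure $\nu\ne0$ on $\mathbb T^*$ with $\psi_\nu(m)\to0$ as $m\to\infty$ in $M$;

(b) *pointwise rigid* if there is $\zeta\in\mathbb T^*$ with $\zeta^m\to1$ as $m\to\infty$ in $M$;

(c) *$\varepsilon$-rigid* if there is a measure $\nu\ne0$ on $\mathbb T^*$ with $\psi_\nu(m)\le\varepsilon_m$ for all $m\in M$.

Finite sets count as rigid and as pointwise rigid.

If $\nu$ in (a) is required to have no atoms, one obtains the rigidity sequences of weakly mixing transformations [6, 13]. By a theorem of Adams [1], these include every increasing sequence along which $\zeta^m\to1$ for some $\zeta$ that is not a root of unity. So an infinite set is rigid exactly when it is a rigidity sequence or some $d\ge2$ divides all but finitely many of its elements. Our proofs do not use this description.

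The following test is essentially known; see [4, Proposition 3.5].

**Lemma 2.6.** *Let $M$ be rigid. Suppose there are $c,K\in\mathbb N$ such that, for every $T$, the number $c$ is a sum of at most $K$ terms $\pm m$ with $m\in M$ and $m\ge T$. Then some $d\ge2$ divides all but finitely many elements of $M$.*

**Proof.** Take $\nu$ as in Definition 2.5(a). The function $\sqrt{\psi_\nu}$ is even and subadditive on $\mathbb Z$, so $\psi_\nu(c)=0$. Hence $\nu$ has an atom at a root of unity $\zeta$, of some order $d\ge2$. Then $\zeta^m\to1$ along $M$, which gives the claim. $\square$

We write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $|x|_{\mathbb Z}=\operatorname{dist}(x,\mathbb Z)$, so that $4|x|_{\mathbb Z}\le|e(x)-1|\le2\pi|x|_{\mathbb Z}$. Induction on $a$ shows that
$$|ax|_{\mathbb Z}<\tfrac14\ \ (a=1,\dots,B)\quad\Longrightarrow\quad|ax|_{\mathbb Z}=a|x|_{\mathbb Z}\ \ (a=1,\dots,B). \tag{2.3}$$

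The last lemma connects the mappings (1.1) with measures on the circle. Nonexpansive semigroups act isometrically on their $\omega$-limit sets [10], but our mappings need not do so. We obtain a shift-invariant quantity by averaging along the orbit instead.

**Lemma 2.7.** *Let $S$ satisfy (1.1), with $\widehat F(S)\neq\emptyset$. Let $q\in C\setminus\widehat F(S)$ satisfy $\inf_{m\ge1}\|S^mq-q\|=0$. Then there is a measure $\nu\ne0$ on $\mathbb T^*$ such that*
$$\psi_\nu(m)\le L^2\|S^mq-q\|^2\qquad(m\in\mathbb N). \tag{2.4}$$
*If the space is finite-dimensional, then $\nu$ has an atom.*

**Proof.** Put $q_j=S^jq$ for $j\ge0$. This sequence is bounded, by Lemma 2.4(i) applied to $q$ and a point of $\widehat F(S)$. The same lemma gives
$$\limsup_{j\to\infty}\|q_{j+s}-q_{j+t}\|\le L\|q_s-q_t\|\qquad(s,t\ge0). \tag{2.5}$$

Let $\operatorname{LIM}$ be a Banach limit and put $c(h)=\operatorname{LIM}_j\langle q_{j+|h|},q_j\rangle$. Shift invariance gives $c(s-t)=\operatorname{LIM}_j\langle q_{j+s},q_{j+t}\rangle$, so $c$ is real, even and positive definite. By Herglotz's theorem, $c(h)=\int\zeta^h\,d\nu_0$ for a measure $\nu_0$ on $\mathbb T$. Let $\nu$ be the restriction of $\nu_0$ to $\mathbb T^*$. Then
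$$\psi_\nu(s-t)=2c(0)-2c(s-t)=\operatorname{LIM}_j\|q_{j+s}-q_{j+t}\|^2\le L^2\|q_s-q_t\|^2. \tag{2.6}$$
This proves (2.4).

Suppose that $\nu=0$. Then $\operatorname{LIM}_j\|q_{j+1}-q_j\|^2=0$, so $\inf_s\|q_{s+1}-q_s\|=0$. By (2.5), $q_{j+1}-q_j\to0$. There are also integers $m_j\to\infty$ with $q_{m_j}\to q$; if the infimum in the hypothesis is attained, take the multiples of a period of $q$. For fixed $h$,
$$\|q_h-q\|\le\|S^hq-S^hq_{m_j}\|+\|q_{m_j+h}-q_{m_j}\|+\|q_{m_j}-q\|.$$
Letting $j\to\infty$ gives $\|q_h-q\|\le\eta_h(1)$. Hence $q\in\widehat F(S)$, a contradiction. Thus $a:=\nu(\mathbb T^*)>0$.

In finite dimensions the orbit is totally bounded. So the indices can be split into finitely many classes, within each of which $L^2\|q_s-q_t\|^2\le a$. One class has positive upper density. Fix $t$ in that class and let $s$ range over it. By (2.6), $\psi_\nu(h)\le a$ on a set of $h\in\mathbb N$ of positive upper density, and on this set $\operatorname{Re}\int\zeta^h\,d\nu\ge a/2$. Wiener's lemma now gives
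$$\sum_\zeta\nu(\{\zeta\})^2=\lim_{n\to\infty}\frac1n\sum_{h=1}^n\Big|\int\zeta^h\,d\nu\Big|^2>0.\qquad\square$$

## 3. Main results

Let $\mathcal I$ be a finite or countable index set. A *schedule* is any sequence $\{(i_n,m_n)\}$ in $\mathcal I\times\mathbb N$. It prescribes the index and the exponent used at step $n$. We put
$$M_i=\{m_n: i_n=i\}.$$

**Theorem 3.1.** *Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of Hilbert spaces. For each $i\in\mathcal I$, let $f_i:C\times C\to\mathbb R$ and $g_i:Q\times Q\to\mathbb R$ satisfy Condition 2.1, let $A_i:H_1\to H_2$ be bounded and linear, and let $S_i:C\to C$ be a $(k_i,\{\lambda_{i,m}\},\{\mu_{i,m}\},\xi_i)$-total asymptotically strict pseudocontraction. Put $\varepsilon_{i,m}=\lambda_{i,m}+\mu_{i,m}$ and $\varepsilon_i=\{\varepsilon_{i,m}\}_m$. Suppose that*
$$\mathbb F:=\Omega\cap\bigcap_{i\in\mathcal I}\widehat F(S_i)\ne\emptyset,\quad\text{where}\quad\Omega=\bigcap_{i\in\mathcal I}\{z\in EP(f_i):A_iz\in EP(g_i)\}.$$
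*Choose a schedule, a point $x_1\in C$ and $R_1\in\mathbb N$. For $R\in\mathbb N$ let $C_1(R)=\{z\in C:\|z-x_1\|\le R\}$. Writing $i=i_n$ and $m=m_n$, define*
$$\begin{aligned}
w_n&=(I-T_{s_n}^{g_i})A_ix_n,\\
u_n&=T_{r_n}^{f_i}(x_n-\gamma_nA_i^*w_n),\\
y_n&=\alpha_nu_n+(1-\alpha_n)S_i^{m}u_n,\\
C_{n+1}(R)&=\{z\in C_n(R):\|y_n-z\|^2\le\|x_n-z\|^2+\theta_n(R)\},\\
R_{n+1}&=\min\{R\in\mathbb N:R\ge R_n,\ C_{n+1}(R)\ne\emptyset\},\\
x_{n+1}&=P_{C_{n+1}(R_{n+1})}x_1,
\end{aligned}\tag{3.1}$$
*where $\theta_n(R)=(1-\alpha_n)\big(\lambda_{i,m}\xi_i(2R)+\mu_{i,m}\big)$. Assume that for each $i\in\mathcal I$ there is $\delta_i>0$ for which the following hold.*

(C1) *$k_i\le\alpha_n\le1-\delta_i$ whenever $i_n=i$.*

(C2) *$\min\{r_n,s_n,\gamma_n\}\ge\delta_i$ and $\gamma_n\|A_i^*w_n\|^2\le(2-\delta_i)\|w_n\|^2$ whenever $i_n=i$.*

(C3) *At least one of the following is true:*

- (a) *$M_i$ is not rigid;*
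- (b) *$H_1$ is finite-dimensional and $M_i$ is not pointwise rigid;*
- (c) *each pair $(i,m)$ with $m\in M_i$ occurs infinitely often in the schedule, and $M_i$ is not $\varepsilon_i$-rigid.*

*Then (3.1) is well defined and $\{x_n\}$ converges strongly to $P_{\mathbb F}x_1$.*

**Proof.** The set $\mathbb F$ is closed and convex by Lemmas 2.2 and 2.4. Put
$$p=P_{\mathbb F}x_1,\qquad d=\|p-x_1\|,\qquad R^*=\max\{R_1,\lceil d\rceil\}.$$

*Step 1: the basic estimates.* Write $i=i_n$, $m=m_n$ and $v_n=x_n-\gamma_nA_i^*w_n$, and let $z\in\Omega$. Since $T_{s_n}^{g_i}$ is firmly nonexpansive and fixes $A_iz$, we have $\langle w_n,A_ix_n-A_iz\rangle\ge\|w_n\|^2$. By (C2),
$$\begin{aligned}\|v_n-z\|^2&\le\|x_n-z\|^2-2\gamma_n\|w_n\|^2+\gamma_n^2\|A_i^*w_n\|^2\\&\le\|x_n-z\|^2-\delta_i\gamma_n\|w_n\|^2.\end{aligned}$$
Firm nonexpansiveness of $T_{r_n}^{f_i}$ then gives
$$\|u_n-z\|^2\le\|x_n-z\|^2-\Delta_n\qquad(z\in\Omega), \tag{3.2}$$
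where $\Delta_n=\delta_i\gamma_n\|w_n\|^2+\|u_n-v_n\|^2$. Again by (C2),
$$\|w_n\|^2\le\Delta_n/\delta_i^2,\qquad\|v_n-x_n\|^2\le2\Delta_n/\delta_i,\qquad\|u_n-v_n\|^2\le\Delta_n. \tag{3.3}$$
By (2.2) and Lemma 2.4(ii),
$$\begin{aligned}\|y_n-p\|^2\le{}&\|u_n-p\|^2-(1-\alpha_n)(\alpha_n-k_i)\|u_n-S_i^mu_n\|^2\\&+(1-\alpha_n)\big(\lambda_{i,m}\xi_i(\|u_n-p\|)+\mu_{i,m}\big).\end{aligned}$$
If $\|x_n-x_1\|\le R$ and $d\le R$, then $\|u_n-p\|\le\|x_n-p\|\le2R$. In that case (C1) and (3.2) yield
$$\|y_n-p\|^2\le\|x_n-p\|^2-\Delta_n+\theta_n(R). \tag{3.4}$$

*Step 2: the sequence is well defined and converges.* The inequality defining $C_{n+1}(R)$ is affine in $z$, so all these sets are closed and convex.

Suppose that $x_1,\dots,x_n$ are defined and $R_n\le R^*$. Since $\|x_j-x_1\|\le R_n$ for $j\le n$, estimate (3.4) shows that
$$p\in C_{n+1}(R)\quad\text{whenever }R\ge\max\{R_n,d\}. \tag{3.5}$$
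Hence $R_{n+1}\le R^*$, and $x_{n+1}$ is defined.

The nondecreasing integer sequence $\{R_n\}$ is therefore equal to some $\bar R\le R^*$ for all $n\ge n_0$. The sets $C_n(\bar R)$ decrease, so (2.1) gives
$$\|x_l-x_n\|^2\le\|x_l-x_1\|^2-\|x_n-x_1\|^2\qquad(l\ge n\ge n_0).$$
Thus $\|x_n-x_1\|$ is eventually nondecreasing. It is also bounded, so $\{x_n\}$ is a Cauchy sequence. Its limit $q$ lies in every $C_n(\bar R)$, whence
$$\|y_n-q\|^2\le\|x_n-q\|^2+\theta_n(R^*)\qquad(n\ge1). \tag{3.6}$$
Note also that
$$\theta_n(R^*)\le\max\{1,\xi_i(2R^*)\}\,\varepsilon_{i,m_n}\qquad(i_n=i). \tag{3.7}$$

*Step 3: $q\in\Omega$.* Fix $i$. We claim that there are $n_1<n_2<\cdots$ with
$$i_{n_j}=i,\qquad\varepsilon_{i,m_{n_j}}\to0. \tag{3.8}$$
In cases (a) and (b) this holds because $M_i$ is infinite. In case (c), $M_i$ is nonempty and $\inf_{m\in M_i}\varepsilon_{i,m}=0$, since otherwise any nonzero measure of small enough mass would make $M_i$ $\varepsilon_i$-rigid. The repetition of the pairs $(i,m)$ then gives (3.8).

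Along $\{n_j\}$, estimates (3.6) and (3.7) give $y_n\to q$, and (3.4) with $R=R^*$ gives $\Delta_n\to0$. By (3.3), along this subsequence,
$$v_n\to q,\qquad T_{r_n}^{f_i}v_n\to q,\qquad A_ix_n\to A_iq,\qquad T_{s_n}^{g_i}A_ix_n\to A_iq.$$
Lemma 2.3 shows that $q\in EP(f_i)$ and $A_iq\in EP(g_i)$. Since $i$ was arbitrary, $q\in\Omega$.

*Step 4: $q\in\widehat F(S_i)$ for every $i$.* We may now take $z=q$ in (3.2). This gives $\|u_n-q\|\le\|x_n-q\|\le2R^*$ for every $n$.

Fix $i$, let $i_n=i$ and write $m=m_n$. By (C1) and (3.6),
$$\delta_i\|S_i^mu_n-u_n\|\le\|y_n-u_n\|\le2\|x_n-q\|+\theta_n(R^*)^{1/2}.$$
Lemma 2.4(i), with $L$ and $\eta_m$ taken for $S_i$, gives
$$\|S_i^mq-q\|\le(L+1)\|u_n-q\|+\eta_m(2R^*)+\|S_i^mu_n-u_n\|.$$
Together with (3.7), these estimates provide a constant $K_i>0$ such that
$$\|S_i^{m_n}q-q\|^2\le K_i\big(\|x_n-q\|^2+\varepsilon_{i,m_n}\big)\qquad(i_n=i). \tag{3.9}$$
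In particular, $\inf_{m\ge1}\|S_i^mq-q\|=0$ by (3.8).

Suppose that $q\notin\widehat F(S_i)$. Divide the measure of Lemma 2.7 by $L^2K_i$. We obtain a measure $\nu\ne0$ on $\mathbb T^*$ with
$$\psi_\nu(m_n)\le\|x_n-q\|^2+\varepsilon_{i,m_n}\qquad(i_n=i). \tag{3.10}$$
For each $m\in M_i$ choose a step $n(m)$ at which $(i,m)$ occurs. The map $m\mapsto n(m)$ is injective, so $n(m)\to\infty$ and $\psi_\nu(m)\to0$ as $m\to\infty$ in $M_i$. This contradicts (a).

If $H_1$ is finite-dimensional, then $\nu$ has an atom $\zeta\in\mathbb T^*$, and $\nu(\{\zeta\})|\zeta^m-1|^2\le\psi_\nu(m)\to0$ along $M_i$. This contradicts (b).

In case (c), fix $m\in M_i$ and let $n\to\infty$ in (3.10) through the steps at which $(i,m)$ occurs. We get $\psi_\nu(m)\le\varepsilon_{i,m}$ for every $m\in M_i$, again a contradiction. Hence $q\in\mathbb F$.

*Step 5: $q=p$.* Since $q\in\mathbb F$, we have $d\le\|q-x_1\|\le\bar R$. By (3.5), $p\in C_n(\bar R)$ for all $n$. Therefore $\|x_n-x_1\|\le d$ for $n\ge n_0$, and so $\|q-x_1\|\le d$. The nearest point of $\mathbb F$ is unique, so $q=p$. $\square$

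**Remark 3.2.** (1) The radius $R_n$ only removes the need to know a bound for $\operatorname{dist}(x_1,\mathbb F)$. If $R_1$ is such a bound, then $R_n\equiv R_1$ and (3.1) is an ordinary shrinking projection recursion. In [15] the set $C_{n+1}$ is printed without the intersection with $C_n$, but the proof there uses $C_{n+1}\subset C_n$.

(2) The conditions on $\gamma_n$ allow every constant $\gamma>0$ with $\gamma\|A_i\|^2<2$ for all $i$, which is twice the range in [15]. They also allow $\gamma_n=\min\{1,\|w_n\|^2/\|A_i^*w_n\|^2\}$, read as $1$ if $A_i^*w_n=0$. Step sizes of this kind, which need no operator norm, are due to López et al. [20].

(3) As in [5], strong convergence of the iterates makes a demiclosedness principle unnecessary. The mappings enter only through parts (i) and (ii) of Lemma 2.4, and the value of $L$ is irrelevant. So Theorem 3.1 also holds for uniformly Lipschitzian mappings that satisfy (1.1) only when $y$ is a fixed point.

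We next show that none of the three non-rigidity requirements can be weakened.

**Theorem 3.3.** *Fix a schedule and an index $i$. In each of the following cases there are data as in Theorem 3.1, with $\mathbb F=\{0\}$, and a point $x_1\ne0$ such that $x_n=x_1$ for all $n$. This holds for every choice of $R_1\in\mathbb N$, $\alpha_n\in[0,1)$ and $r_n,s_n,\gamma_n>0$.*

(a) *$M_i$ is rigid. Here $S_i$ can be linear and asymptotically nonexpansive, with $k_i=\mu_{i,m}=0$, $\xi_i(t)=t^2$ and the optimal constants $\lambda_{i,m}=\|S_i^m\|^2-1$.*

(b) *$M_i$ is pointwise rigid. Here $S_i$ can be a rotation of $H_1=\mathbb R^2$.*

(c) *The data $k_i,\{\lambda_{i,m}\},\{\mu_{i,m}\},\xi_i$ are prescribed, and $M_i$ is $\varepsilon_i$-rigid.*

**Proof.** Take $C=H_1$ and $Q=H_2=\mathbb R$. Let all bifunctions and all $A_j$ be zero, and let $S_j=I$ for $j\ne i$. Then $u_n=x_n$. By induction, $x_1\in C_n(R_1)$ and $x_n=x_1$ for all $n$, provided that
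$$\|S_i^mx_1-x_1\|^2\le\lambda_{i,m}\xi_i(2)+\mu_{i,m}\qquad(m\in M_i). \tag{3.11}$$

For a measure $\nu\neq0$ on $\mathbb T^*$, regard the complex space $L^2(\nu)$ as a real Hilbert space, and let $U$ be multiplication by $\zeta$. Then $U$ is an isometry, so it satisfies (1.1) with any data. Moreover, $\widehat F(U)=\{0\}$ and $\|U^m\mathbf 1-\mathbf 1\|^2=\psi_\nu(m)$.

(c) Choose $\nu$ with $\psi_\nu(m)\le\varepsilon_{i,m}$ on $M_i$. Then (3.11) holds for $S_i=U$ and $x_1=\min\{1,\xi_i(2)\}^{1/2}\mathbf 1$.

(b) Let $\zeta\in\mathbb T^*$ satisfy $\zeta^m\to1$ along $M_i$. Put $k_i=\lambda_{i,m}=0$. Let $\mu_{i,m}=|\zeta^m-1|^2$ for $m\in M_i$ and $\mu_{i,m}=0$ otherwise. Now use the construction in (c) with the unit mass at $\zeta$.

(a) Choose $\nu$ as in Definition 2.5(a), and put
$$\ell_m=\frac1m+\sup\{\psi_\nu(h):h\in M_i,\ h\ge m\},$$
where $\sup\emptyset=0$. Then $\ell_m$ decreases to $0$. On $\ell^2$, with its standard basis $\{\mathbf e_j\}$, define the weighted shift $W\mathbf e_j=a_j\mathbf e_{j+1}$ by
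$$a_1=(1+\ell_1)^{1/2},\qquad a_j=\Big(\frac{1+\ell_j}{1+\ell_{j-1}}\Big)^{1/2}\le1\quad(j\ge2).$$
It has no nonzero fixed vector, and $\|W^m\|^2=a_1^2\cdots a_m^2=1+\ell_m$. Take $S_i=U\oplus W$ and $x_1=(\mathbf 1,0)$. Then $\lambda_{i,m}=\ell_m\ge\psi_\nu(m)$ on $M_i$, so (3.11) holds. $\square$

Call a schedule *admissible* for a class of problems with $\mathbb F\ne\emptyset$ if $x_n\to P_{\mathbb F}x_1$ for every problem in the class, all $x_1$ and $R_1$, and all parameters satisfying (C1) and (C2).

**Corollary 3.4.** (i) *A schedule is admissible for all problems if and only if no $M_i$ is rigid.*

(ii) *It is admissible for all problems with $\dim H_1<\infty$ if and only if no $M_i$ is pointwise rigid.*

(iii) *Suppose that each term of the schedule occurs infinitely often. Then the schedule is admissible for all problems satisfying $\sum_m\varepsilon_{i,m}<\infty$ for every $i$ if and only if*
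$$\sum_{m\in M_i}|\zeta^m-1|^2=\infty\quad\text{for all }i\in\mathcal I\text{ and }\zeta\in\mathbb T^*. \tag{3.12}$$

**Proof.** Parts (i) and (ii) follow from Theorems 3.1 and 3.3.

For (iii), suppose that $\varepsilon_i$ is summable and that $M_i$ is $\varepsilon_i$-rigid, with measure $\nu$. By Tonelli's theorem, the series in (3.12) converges for $\nu$-almost every $\zeta$. So (3.12) implies (C3)(c). Conversely, if one of the series converges, the counterexample of Theorem 3.3(b) for that $\zeta$ has summable errors. $\square$

**Corollary 3.5.** *Let $\mathcal I=\{1,\dots,N\}$ and $i_n\equiv n\pmod N$. Assume the hypotheses of Theorem 3.1 other than (C3).*

(i) *If $m_n=\lceil n/N\rceil$, then $x_n\to P_{\mathbb F}x_1$.*

(ii) *If $m_n=n$, as in [15], then $\{x_n\}$ converges strongly to the projection of $x_1$ onto*
$$\Omega\cap\bigcap_{i=1}^N\widehat F\big(S_i^{\gcd(i,N)}\big).$$

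*For continuous mappings, $\widehat F$ may be replaced by $F$ in both statements.*

**Proof.** By Lemma 2.6, a progression $\{a+bj:j\ge0\}$ with coprime $a,b\in\mathbb N$ is not rigid. This proves (i), where $M_i=\mathbb N$.

For (ii), let $d_i=\gcd(i,N)$. The mapping $S_i^{d_i}$ satisfies (1.1) with errors $\lambda_{i,d_im}$ and $\mu_{i,d_im}$. The given iteration is (3.1) for these mappings, with exponent sets $\{i/d_i+(N/d_i)j:j\ge0\}$. These sets are not rigid, so Theorem 3.1 applies. The last assertion is Remark 1.1. $\square$

**Example 3.6.** (1) Lemma 2.6 shows that the following sets are not rigid:

- the set $P(\mathbb N)\subset\mathbb N$, where $P$ is a nonconstant integer polynomial whose values have greatest common divisor $1$ (use the finite difference of order $\deg P$ and the periodicity of $P$ modulo $d$);
- the set $\{2^j+1:j\ge1\}$, since $2(2^j+1)-(2^{j+1}+1)=1$;
- the primes, since some positive integer is a difference of two primes infinitely often [26].

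(2) Let $\mathsf F_j$ be the Fibonacci numbers and $\phi$ the golden ratio. Then $|\mathsf F_j\phi|_{\mathbb Z}\le\phi^{-j}$, so the series in (3.12) converges for $\zeta=e(\phi)$. Thus Fibonacci exponents fail in the plane with summable errors, although any two consecutive ones are coprime.

(3) Summability of the errors does enlarge the class of admissible schedules. Let
$$M=\{a\mathsf F_j: j\ge1,\ 1\le a\le B_j\},\qquad B_j=\lfloor\mathsf F_j^{2/3}\rfloor.$$
This set is pointwise rigid, because $|a\mathsf F_j\phi|_{\mathbb Z}\le\phi^{-j/3}$ for $a\le B_j$.

On the other hand, suppose that $\sum_{m\in M}|mx|_{\mathbb Z}^2<\infty$. For large $j$, (2.3) gives
$$\tfrac13B_j^3\,|\mathsf F_jx|_{\mathbb Z}^2\le\sum_{a\le B_j}|a\mathsf F_jx|_{\mathbb Z}^2\to0,$$
so $\mathsf F_j|\mathsf F_jx|_{\mathbb Z}\to0$. The identity $\mathsf F_{j-1}\mathsf F_{j+1}-\mathsf F_j^2=\pm1$ yields
$$|x|_{\mathbb Z}\le\mathsf F_{j-1}|\mathsf F_{j+1}x|_{\mathbb Z}+\mathsf F_j|\mathsf F_jx|_{\mathbb Z}\to0.$$
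Hence $x\in\mathbb Z$, and $M$ satisfies (3.12). A schedule with all $M_i=M$ that repeats each term infinitely often is therefore admissible for summable errors, but not for general ones.

Conditions (ii) and (iii) of Corollary 3.4 test one rotation at a time. Our last theorem shows that, in infinite dimensions and without repetition, these tests are insufficient however fast the errors decrease. Rigid sets that are not pointwise rigid were first constructed by Fayad and Kanigowski [14]; see also [17]. We build such a set by nested intervals, together with a path for the iterates. The path is modelled on Menshov's divergent orthogonal series [21].

**Theorem 3.7.** *Let $\{\mu_m\}$ be any positive sequence tending to $0$. There are a schedule in which no $M_i$ is pointwise rigid, and a problem with countably many nonexpansive mappings, $\mathbb F\ne\emptyset$ and $\varepsilon_{i,m}\le\mu_m$, such that (C1) and (C2) hold but (3.1) converges to a point outside $\mathbb F$.*

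**Proof.** *Step 1: the path.* Give $X=\{0,1\}^{\mathbb N}$ the fair coin measure. For a binary word $t$, let $[t]\subset X$ be its cylinder and let $t|r$ be its prefix of length $r$. If $t$ has length $J$, put
$$\varphi_t=\frac1J\sum_{r=1}^J\mathbf 1_{[t|r]}\in L^2(X).$$
Then $0\le\varphi_t\le1$, and $\varphi_t=1$ on $[t]$. The norm $\|\varphi_t\|$ depends only on $J$ and is at most $3/J$. If $t\ne t'$ have length $J$ and their longest common prefix has length $h$, then
$$\|\varphi_t\|^2-\langle\varphi_t,\varphi_{t'}\rangle=\tfrac12\|\varphi_t-\varphi_{t'}\|^2\le\frac12\Big(\frac2J\sum_{r>h}2^{-r/2}\Big)^2\le\frac{13\cdot2^{-h}}{J^2}. \tag{3.13}$$

List the words of lengths $1,4,9,\dots$ as $t_1,t_2,\dots$, first by length and then lexicographically. Write $\varphi_l=\varphi_{t_l}$. Put $\tau_1=1$ and, when $t_l$ has length $J$, put
$$\tau_{l+1}-\tau_l=\begin{cases}13\cdot2^{-h}/J^2&\text{if }t_{l+1}\text{ has length }J,\\ 9/J^2&\text{otherwise},\end{cases}$$
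where $h$ is the length of the longest common prefix of $t_l$ and $t_{l+1}$. For given $J$, each $h\in\{0,\dots,J-1\}$ occurs $2^h$ times. So the increments for length $J$ add up to $13/J+9/J^2$. Since $J$ runs through the squares, $\tau_l$ increases to a finite limit $\tau_\infty$.

We claim that
$$\|\varphi_l\|^2-\langle\varphi_l,\varphi_{l'}\rangle\le\tau_{l'}-\tau_l\qquad(l<l'). \tag{3.14}$$
If the two words have equal length, some consecutive pair among $t_l,\dots,t_{l'}$ has the same longest common prefix as they do, and (3.13) applies. Otherwise the left side is at most $9/J^2$, where $J$ is the length of $t_l$, and this is one of the increments on the right.

Let $H_1=L^2(X;\mathbb C)\oplus\mathbb R$, regarded as a real Hilbert space. Put
$$x_1=(\mathbf 1,0),\quad a_l=(-\varphi_l,\tau_l),\quad z_l=x_1+a_l,\quad G_l=\{z:\langle z-x_1,a_l\rangle\ge\|a_l\|^2\}.$$
Then $z_l=P_{G_l}x_1$. By (3.14) and $\tau_l\ge1$, we have $z_{l'}\in G_l$ for $l'\ge l$. The points $z_l$ are distinct, so $\|a_l\|$ is strictly increasing. Hence $z_{l-1}\notin G_l$ for all $l\ge1$, where $z_0=x_1$. Fix an integer $R\ge\sup_l\|a_l\|$ and numbers $\kappa_m>0$ with $\kappa_m^2+4R\kappa_m\le\mu_m$.

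*Step 2: the exponents.* We attach a nondegenerate closed interval $I_t$ and a finite set $E_t\subset\mathbb N$ to each listed word. Start with the interval $[1/3,2/3]$ for the empty word, and suppose that the words of length $(j-1)^2$ have been treated.

Choose distinct primes $p_t$, one for each word $t$ of length $j^2$. Take them so large that the interior of $I_{t|(j-1)^2}$ contains a fraction $\rho_t$ with denominator $p_t$. The numbers $b_t=\prod_{t'\ne t}p_{t'}$ have greatest common divisor $1$, so $\sum_tc_tb_t=1$ for some integers $c_t$. Put
$$B=j\sum_t|c_t|,\qquad E_t=\{b_t,2b_t,\dots,Bb_t\}.$$
If $t'\ne t$ and $m\in E_{t'}$, then $m\rho_t\in\mathbb Z$. We can therefore choose $I_t\subset I_{t|(j-1)^2}$ around $\rho_t$, of length less than $1/j$, such that
$$|e(mx)-1|\le\kappa_m\quad\text{for }x\in I_t,\ m\in E_{t'},\ t'\ne t\text{ of length }j^2.$$

For $\omega\in X$, let $\beta(\omega)$ be the common point of the intervals $I_{\omega|j^2}$. The function $\beta:X\to[1/3,2/3]$ is continuous. Multiplication by $e(\beta)$ is a unitary operator $U$ on $L^2(X;\mathbb C)$ with no nonzero fixed vector. Since $\mathbf 1-\varphi_t$ vanishes on $[t]$ and takes values in $[0,1]$,
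$$\|(U^m-I)(\mathbf 1-\varphi_t)\|\le\kappa_m\qquad(m\in E_t). \tag{3.15}$$

The set $M_0=\bigcup_lE_{t_l}$ is not pointwise rigid. Indeed, let $x\notin\mathbb Z$ and $j\ge1/|x|_{\mathbb Z}$. At stage $j$ we have $1/j\le\sum_t|c_t|\,|b_tx|_{\mathbb Z}$, so $|b_tx|_{\mathbb Z}\ge1/B$ for some $t$. By (2.3), some $m\in E_t$ satisfies $|mx|_{\mathbb Z}\ge1/4$. These numbers $m\ge b_t$ tend to infinity with $j$.

*Step 3: the iteration.* Let $\mathcal I=\{0,1,2,\dots\}$, $C=H_1$ and $Q=H_2=\mathbb R$, and let all bifunctions and all $A_i$ be zero. Define
$$S_0(v,\tau)=(Uv,\tau),\qquad S_l=2P_{G_l}-I\quad(l\ge1).$$
These mappings are nonexpansive. For $l\ge1$ the set $G_l$ is a half-space, so $S_l^m=S_l$ and $F(S_l)=G_l$. Take $k_i=\lambda_{i,m}=0$ and $\xi_i(t)=t$ for all $i$. Take $\mu_{0,m}=\mu_m$, and $\mu_{l,m}=0$ for $l\ge1$. The point $(0,R^2)$ is fixed by $S_0$ and lies in every $G_l$, so $\mathbb F\ne\emptyset$. Put $R_1=R$, $\alpha_n=0$ and $r_n=s_n=\gamma_n=1$.

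The schedule proceeds in rounds. Round $l$ first uses the indices $l,l-1,\dots,1$, each with exponent $l$. It then uses the index $0$ once with each exponent in $E_{t_l}$. Thus $M_l=\{l,l+1,\dots\}$ for $l\ge1$, and no $M_i$ is pointwise rigid.

We show by induction that after round $l$ the current set is $C_1(R)\cap G_1\cap\dots\cap G_l$ and the current iterate is $z_l$. The round starts at $z_{l-1}\notin G_l$, and $S_l$ reflects this point in the boundary of $G_l$. So the first new constraint is exactly $G_l$. Since $z_l=P_{G_l}x_1$ satisfies the earlier constraints, it is the next iterate. The mappings $S_{l-1},\dots,S_1$ fix $z_l$ and add no constraint. At a step $n$ with index $0$ and exponent $m$, (3.15) gives $\|y_n-x_n\|\le\kappa_m$. Hence every $z\in C_1(R)$ satisfies
$$\|y_n-z\|^2\le\|x_n-z\|^2+4R\kappa_m+\kappa_m^2\le\|x_n-z\|^2+\theta_n(R).$$
These steps change nothing, and the induction is complete.

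Since $\varphi_l\to0$, the iterates converge to $(\mathbf 1,\tau_\infty)$. This point is not fixed by the continuous mapping $S_0$, so it lies outside $\mathbb F$. $\square$

**Remark 3.8.** Corollary 3.4(i) settles the question for the full class of problems. For the subclass with summable errors and schedules without repetition, (3.12) is necessary and non-rigidity is sufficient. Theorem 3.7 shows that (3.12) is not sufficient for countable families. We have not determined the exact condition for that subclass.
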